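# A Short Proof of the Debiased Expansion for Heterogeneous Treatment Effects with High-Dimensional Covariates

Claude

*Autonomous unpublished manuscript*

**Summary.** Qiu, Tao and Zhou (2021) introduced a debiased two-stage lasso for a generalized linear model on compliers. Their main theorem says that this estimator is asymptotically linear, although its second-stage loss is non-convex and has estimated weights. We give a short, self-contained proof for the same estimator under the same conditions. One deterministic lemma covers all three lasso problems involved, random rounding deals with the non-convexity, and the expansion then follows from an exact identity. Bernstein's inequality is the only concentration result used. We also derive the asymptotic normality of coefficients and of linear combinations, the former under weaker growth conditions than before.

*Keywords:* compliers; debiased lasso; instrumental variable; Maurey's empirical method; non-convex loss.

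## 1. Introduction

**1.1 Overview.** With a binary instrument, a regression model on the unobserved group of compliers can be fitted by weighting the whole sample (Abadie, 2003). Some of the weights are negative, and they depend on an unknown propensity score. Qiu, Tao and Zhou (2021), henceforth QTZ, fit both stages by the lasso and remove the two regularization biases together. Their Theorem 2 expands the resulting estimator as a sample mean plus a negligible remainder. All their confidence intervals rest on this theorem.

The original proof analyses the logistic lasso, the nodewise lasso and the non-convex lasso separately. It draws on oracle inequalities from Bühlmann and van de Geer (2011), sparse-vector deviation lemmas from Loh and Wainwright (2012), and arguments from Loh (2017) and Cai et al. (2011). The proof below invokes none of these results. It is shorter for three reasons.

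(i) All three lasso estimators are controlled by the same inequality, whose error term is linear in the $\ell_1$ norm and is absorbed by the penalty. For the non-convex loss we obtain this inequality by rounding at random to a single finite grid.

(ii) Each nodewise estimator is compared with a row of the inverse information matrix multiplied by the *estimated* residual variance. That variance then needs no separate expansion.

(iii) One bound on the sample Jacobians along a segment controls both the matrix estimators and the linearization error. There are no further Taylor remainders to estimate.

**1.2 Related literature.** Debiasing originates with Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Neykov et al. (2018) and Belloni et al. (2018) give general theories for estimating equations, with different estimators. We know of no proof of the QTZ theorem other than the original.

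The devices used here have the following sources. Lemma 2 combines the usual lasso basic inequality and convex rescaling (Bühlmann and van de Geer, 2011) with the treatment of stationary points in Loh (2017), whose existence argument we also use. The rounding is Maurey's empirical method (Pisier, 1981). Rudelson and Zhou (2013) and Oliveira (2013) used random sparsification for restricted eigenvalues of quadratic forms, and Mei et al. (2018) used gradient deviations linear in the $\ell_1$ norm for non-convex losses. The nodewise optimality identity is from van de Geer et al. (2014), and the quadratic program we read from it is a variant of that of Liu and Luo (2015). The thresholding and CLIME bounds are short versions of arguments of Bickel and Levina (2008) and Cai et al. (2011).

**1.3 Organization.** Section 2 gives the model, and Sections 3 and 4 define the estimators. Section 5 states the results, and Section 6 comments on the argument. Complete proofs are in the Supplementary Material (SM) that follows the references.

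## 2. Model and Background

We observe $n$ independent copies of $(Y,D,Z,X)$, with binary treatment $D$, binary instrument $Z$ and covariates $X\in\mathbb R^p$. The distribution may depend on $n$, and $n,p\to\infty$. Let $D(z)$ and $Y(d)$ be the potential treatments and outcomes.

**Assumption 1.** $D=D(Z)$, $Y=Y(D)$ and $D(1)\ge D(0)$. Given $X$, the instrument is independent of $\{Y(0),Y(1),D(0),D(1)\}$.

Let $\mathcal C=\{D(1)>D(0)\}$ be the complier event. Let $W\in\mathbb R^{p_0}$ be either $(D,X^{\mathrm T})^{\mathrm T}$ or $(D,X^{\mathrm T},DX^{\mathrm T})^{\mathrm T}$. With $\Lambda(t)=e^t/(1+e^t)$ and dots denoting derivatives, the model is
$$
\mathbb P(Z=1\mid X)=\Lambda(X^{\mathrm T}\gamma_0),\qquad \mathbb E(Y\mid X,D,\mathcal C)=\dot b(W^{\mathrm T}\theta_0),
$$
where $b$ is the smooth cumulant function of the generalized linear model. Only this mean specification is used, so we set the dispersion constant to one by dividing $Y$ and $b$ by it. Put $\varepsilon=Y-\dot b(W^{\mathrm T}\theta_0)$.

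Abadie's weight is $\kappa_0=\kappa(X^{\mathrm T}\gamma_0)$, where
$$
\kappa(t)=1-D(1-Z)(1+e^{t})-(1-D)Z(1+e^{-t}).
$$
It equals one on compliers. On the other units, $(Y,D)$ is a function of the potential variables alone, and $\kappa_0$ has mean zero given those variables and $X$. This gives Abadie's identity
$$
\mathbb E\{\kappa_0f(Y,D,X)\}=\mathbb E\{f(Y,D,X)\mathbb I_{\mathcal C}\}. \tag{2.1}
$$

## 3. Estimation Method

Write $|\cdot|_r$ for vector norms, $\mathbb E_n$ for the sample mean, and $\|f\|_{n,r}=(\mathbb E_n|f|^r)^{1/r}$. For a matrix $A$, the largest absolute entry is $\|A\|_\infty$, the largest $\ell_1$ norm of a row is $\|A\|_{\ell_\infty}$, and $A_j$ is the $j$th row written as a column. The coordinate vectors are $e_j$.

A point $\beta$ of a convex set is *stationary* for $\ell(\beta)+\lambda|\beta_{\mathcal A^c}|_1$ if, for some subgradient $z$ of $|\beta_{\mathcal A^c}|_1$, we have $\{\nabla\ell(\beta)+\lambda z\}^{\mathrm T}(\beta'-\beta)\ge0$ for all $\beta'$ in the set. Local minimizers are stationary.

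The first-stage estimator $\tilde\gamma$ minimizes
$$
\mathbb E_n\{\log(1+e^{X^{\mathrm T}\gamma})-ZX^{\mathrm T}\gamma\}+\lambda_1|\gamma|_1. \tag{3.1}
$$
Put $\tilde\kappa=\kappa(X^{\mathrm T}\tilde\gamma)$, and let $\mathcal A$ index the unpenalized coefficients. As in QTZ, the second-stage estimator $\tilde\theta$ is any stationary point of
$$
\mathbb E_n[\tilde\kappa\{b(W^{\mathrm T}\theta)-YW^{\mathrm T}\theta\}]+\lambda_2|\theta_{\mathcal A^c}|_1\quad\text{over } |\theta|_1\le R \tag{3.2}
$$
with $|\tilde\theta-\theta_0|_2\le r_0$, where $r_0$ is the constant in Assumption 6. Write $\Delta_\gamma=\tilde\gamma-\gamma_0$ and $\Delta_\theta=\tilde\theta-\theta_0$.

## 4. Inference Method

The two scores are
$$
\psi(\theta,\gamma)=\kappa(X^{\mathrm T}\gamma)\{Y-\dot b(W^{\mathrm T}\theta)\}W,\qquad \chi(\gamma)=\{Z-\Lambda(X^{\mathrm T}\gamma)\}X.
$$
We write $\psi_0,\chi_0$ for their values at $(\theta_0,\gamma_0)$ and $\tilde\psi,\tilde\chi$ for their values at $(\tilde\theta,\tilde\gamma)$. The negative sample Jacobians are
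$$
\begin{aligned}
\hat M_{\theta,\gamma}&=-\partial_\theta\mathbb E_n\psi=\mathbb E_n[\kappa(X^{\mathrm T}\gamma)\ddot b(W^{\mathrm T}\theta)WW^{\mathrm T}],\\
\hat N_{\theta,\gamma}&=-\partial_\gamma\mathbb E_n\psi=-\mathbb E_n[\dot\kappa(X^{\mathrm T}\gamma)\{Y-\dot b(W^{\mathrm T}\theta)\}WX^{\mathrm T}],\\
\hat{\mathcal I}_\gamma&=-\partial_\gamma\mathbb E_n\chi=\mathbb E_n[\dot\Lambda(X^{\mathrm T}\gamma)XX^{\mathrm T}].
\end{aligned}
$$
Let $M,N,\mathcal I$ be their expectations at the true parameters, and put $B=M^{-1}$ and $\Xi=\mathcal I^{-1}$. Without subscripts, $\hat M,\hat N,\hat{\mathcal I}$ are evaluated at $(\tilde\theta,\tilde\gamma)$. QTZ use three matrix estimators.

*Nodewise lasso.* Let $\hat\xi^j$ minimize $\xi^{\mathrm T}\hat{\mathcal I}\xi+2\lambda_{1,j}|\xi_{-j}|_1$ subject to $\xi_j=1$. Set $\hat\tau_j^2=(\hat\xi^j)^{\mathrm T}\hat{\mathcal I}\hat\xi^j+\lambda_{1,j}|\hat\xi^j_{-j}|_1$ and $\hat\Xi_j=\hat\xi^j/\hat\tau_j^2$.

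*Thresholding.* Set $\check N_{jl}=\hat N_{jl}\mathbb I(|\hat N_{jl}|>q_0\lambda_3)$.

*CLIME.* Let $\tilde B_j$ minimize $|x|_1$ subject to $|\hat Mx-e_j|_\infty\le\lambda_4$. Let $\hat B_{jl}=\hat B_{lj}$ be whichever of $\tilde B_{jl}$ and $\tilde B_{lj}$ is smaller in absolute value.

The debiased estimators are
$$
\hat\gamma=\tilde\gamma+\hat\Xi\,\mathbb E_n\tilde\chi,\qquad \hat\theta=\tilde\theta+\hat B\{\mathbb E_n\tilde\psi+\check N(\tilde\gamma-\hat\gamma)\}. \tag{4.1}
$$
Finally, put $\varphi=\psi_0-N\Xi\chi_0$ and $\tilde\varphi=\tilde\psi-\check N\hat\Xi\tilde\chi$. The variance $V=B\,\mathbb E(\varphi\varphi^{\mathrm T})B$ is estimated by $\hat V=\hat B\,\mathbb E_n(\tilde\varphi\tilde\varphi^{\mathrm T})\hat B$.

## 5. Asymptotic Results

The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences. We write $x\lesssim y$ if $x\le Cy$ with probability tending to one (w.h.p.).

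Let $s_1,s_2$ be the numbers of nonzero entries of $\gamma_0,\theta_0$, and let $s_3,s_4,s_5$ be as below. We take all five to be at least one and write $s$ for their maximum. Put $L=\log p_0$ and $\nu=(L/n)^{1/2}$. The tuning parameters are those of QTZ:
$$
\lambda_1\asymp\nu,\quad \lambda_{1,j}\asymp\sqrt L\,\nu,\quad \lambda_2\asymp\sqrt{s_1}\,\nu,\quad \lambda_3=\sqrt{s_1}\max(\sqrt{s_2},L)\,\nu,\quad \lambda_4\asymp s_5\sqrt{s_1s_2}\,\nu,
$$
with $|\mathcal A|\le C$ and $|\theta_0|_1\le R\le Cs_2$.

**Assumption 2.** $\mathbb E\exp\{(X^{\mathrm T}v)^2/C\}\le C$ whenever $|v|_2\le1$.

**Assumption 3.** $s^{7/2}L^{5/2}=o(\sqrt n)$.

**Assumption 4.** $|X^{\mathrm T}\gamma_0|\le C$ almost surely.

**Assumption 5.** $\lambda_{\min}(\mathcal I)\ge c$, and each row of $\Xi$ has at most $s_3$ nonzero entries.

**Assumption 6.** $\mathbb Ee^{c|\varepsilon|}\le C$ and $\lambda_{\min}\{\mathbb E(WW^{\mathrm T}\mid\mathcal C)\}\ge c$. For a constant $r_0>0$, almost surely $c\le\ddot b(W^{\mathrm T}\theta)\le C$ whenever $|\theta-\theta_0|_2\le r_0$.

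**Assumption 7.** $\|N\|_{\ell_\infty}\le s_4$ and $\max_j\sum_l|N_{jl}|^{q_1}\le c_1(p)$, where $0\le q_1<1$ and $0^0=0$.

**Assumption 8.** $\|B\|_{\ell_\infty}\le s_5$ and $\max_j\sum_l|B_{jl}|^{q_2}\le c_2(p)$, where $0\le q_2<1$.

Our Assumption 3 is the growth condition of Theorem 2 of QTZ, and it implies their Assumption 3. We also make explicit three conventions on which their proof relies. They are in force throughout.

(a) $\mathbb P(\mathcal C)\ge c$. QTZ treat this probability as a constant when they identify $\kappa_0$-weighted means with complier means.

(b) $|\ddot b(W^{\mathrm T}\theta)-\ddot b(W^{\mathrm T}\theta_0)|\le C|W^{\mathrm T}(\theta-\theta_0)|$ for $|\theta-\theta_0|_2\le r_0$. This is the smoothness of $b$ used in their Lemma 2.

(c) As usual for regularized estimators, the constants in $\lambda_1,\lambda_2,\lambda_4$ and the constant $q_0$ are sufficiently large, chosen in that order.

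The theorems are numbered as in QTZ. The first is auxiliary here, so we state it only under the growth condition of the main theorem.

**Theorem 1.** *Under Assumptions 1–8, $\tilde\theta$ exists w.h.p., and uniformly over its choices,*
$$
\begin{aligned}
|\Delta_\gamma|_1&\lesssim s_1\nu,& |\Delta_\gamma|_2+\|X^{\mathrm T}\Delta_\gamma\|_{n,2}&\lesssim\sqrt{s_1}\,\nu,\\
|\Delta_\theta|_1&\lesssim s_2\sqrt{s_1}\,\nu,& |\Delta_\theta|_2+\|W^{\mathrm T}\Delta_\theta\|_{n,2}&\lesssim\sqrt{s_1s_2}\,\nu.
\end{aligned}
$$

For the main theorem, define
$$
a_N=c_1(p)\lambda_3^{1-q_1},\qquad a_B=c_2(p)(s_5\lambda_4)^{1-q_2},\qquad \delta_n=sa_B+s_5a_N+s^{7/2}L\nu.
$$

**Theorem 2.** *Suppose that Assumptions 1–8 hold, $s_5a_N\sqrt L\to0$ and $sa_B\sqrt L\to0$. Then*
$$
\sqrt n(\hat\theta-\theta_0)=\sqrt n\,B\,\mathbb E_n\psi_0-\sqrt n\,BN\Xi\,\mathbb E_n\chi_0+\mathrm{Rem},\qquad |\mathrm{Rem}|_\infty\lesssim\sqrt L\,\delta_n\to0.
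$$

The next two results justify the confidence intervals.

**Theorem 3.** *Under the conditions of Theorem 2, if $V_{jj}\ge c$, then $\sqrt n(\hat\theta_j-\theta_{0,j})\hat V_{jj}^{-1/2}\to\mathcal N(0,1)$ in distribution.*

For this conclusion QTZ also assume $s^{13/2}L^{5/2}=o(\sqrt n)$, $s^3a_N\to0$ and bounded singular values of $N$. None of these needs to be assumed.

**Theorem 4.** *Under the conditions of Theorem 2, let $w$ be nonrandom with $|w|_2\le C$, $w^{\mathrm T}Vw\ge c$ and*
$$
|w|_1^2\,(s^{13/2}L^{5/2}/\sqrt n+s^3a_N+sa_B)\to0. \tag{5.1}
$$
*Then $\sqrt n\,w^{\mathrm T}(\hat\theta-\theta_0)(w^{\mathrm T}\hat Vw)^{-1/2}\to\mathcal N(0,1)$ in distribution.*

## 6. Discussion

The argument avoids three delicate steps of the original proof. It does not need Hessian concentration uniformly over the $r_0$-ball, because Lemma 3 works with the gradient increment itself. It does not apply the CLIME constraint to $\hat B$, which need not satisfy it after symmetrization. It also makes no distributional claim about $\hat B_j^{\mathrm T}W_i$, whose two factors are dependent.

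The proof of Theorem 2 is complete at the end of Section S3. Theorem 4 needs an extra lemma, because multiplying the uniform remainder by $|w|_1$ leaves a factor $\sqrt L$ that (5.1) does not always absorb. Section S5 removes this factor and is not used elsewhere. We have not tried to optimize the growth conditions.

---

# Supplementary Material

## S1. Preliminary bounds

The assumptions give $(\mathbb E|W^{\mathrm T}v|^r)^{1/r}\le C\sqrt r\,|v|_2$ and $(\mathbb E|\varepsilon|^r)^{1/r}\le Cr$ for $r\ge1$. The functions $\kappa,\dot\kappa,\ddot\kappa$ are bounded on bounded intervals. By (2.1), $\mathbb E\psi_0=0$ and $\lambda_{\min}(M)\ge c$. Hence $M,N,B,\Xi$ have bounded spectral norms. Also $\mathbb E\chi_0=0$ and $\mathbb E(X^{\mathrm T}v)^2\ge v^{\mathrm T}\mathcal Iv\ge c|v|_2^2$.

Assumption 3 says that $s^{7/2}L^2\nu\to0$. It implies $L=o(n^{1/5})$, so that $\nu\log^2(np)\to0$ and $s\nu\log^{1/2}(np)\to0$.

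We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $\mathbb E|f|^r\le r!\,\sigma^2T^{r-2}/2$ for all integers $r\ge2$, then $|(\mathbb E_n-\mathbb E)f|\le\sigma(2t/n)^{1/2}+Tt/n$ with probability at least $1-2e^{-t}$.

**Lemma 1.** *Fix $a>0$, and consider at most $Cp^2$ nonrandom functions $f$ of one observation with $(\mathbb E|f|^r)^{1/r}\le Cr^a$ for all $r\ge1$. Then*
$$
\max_{f,i}|f_i|\lesssim\log^a(np),\qquad \max_f|(\mathbb E_n-\mathbb E)f|\lesssim\nu+\nu^2\log^a(np).
$$

*Proof.* Take $r=3\log(np)$ and $T=eCr^a$. Markov's inequality gives $\mathbb P(|f|>T)\le(np)^{-3}$. So w.h.p. replacing each $f$ by $f\mathbb I(|f|\le T)$ changes no observed value. By Cauchy–Schwarz it changes each mean by at most $C(np)^{-3/2}$. Apply Bernstein's inequality to the truncated functions with $t=3L$, and take a union bound. $\square$

Let $U=(W^{\mathrm T},X^{\mathrm T}\Xi)^{\mathrm T}$, whose coordinates are uniformly sub-Gaussian. Lemma 1 with $a=1/2$ and $a=3$, and Chebyshev's inequality for $\mathbb E_n\varepsilon^6$, give
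$$
\max_{i,j}|X_{ij}|\lesssim\log^{1/2}(np),\qquad \max_j\|U_j\|_{n,6}+\|\varepsilon\|_{n,6}\lesssim1. \tag{S.1}
$$
For any nonrandom function $\omega$ of one observation with $|\omega|\le C(1+|\varepsilon|)$, Lemma 1 with $a=2$ gives
$$
\|(\mathbb E_n-\mathbb E)\,\omega UU^{\mathrm T}\|_\infty\lesssim\nu,\qquad |\mathbb E_nf|_\infty\lesssim\nu\quad\text{for } f=\psi_0,\ \chi_0,\ \Xi\chi_0,\ \varphi. \tag{S.2}
$$
Consequently, simultaneously for all $v$,
$$
\|W^{\mathrm T}v\|_{n,6}\lesssim|v|_1,\qquad |(\mathbb E_n-\mathbb E)(W^{\mathrm T}v)^2|\lesssim\nu|v|_1^2. \tag{S.3}
$$
These bounds also apply to the subvector $X$ of $W$. In particular, w.h.p.,
$$
\mathbb E_n(X^{\mathrm T}v)^2\ge c|v|_2^2-C\nu|v|_1\quad\text{whenever } |v|_1\le1. \tag{S.4}
$$

## S2. Proof of Theorem 1

**Lemma 2.** *Let $\beta_0+\Delta$ be stationary for $\ell(\beta)+\lambda|\beta_{\mathcal A^c}|_1$ over a convex set containing $\beta_0$. Suppose that $S=\mathcal A\cup\operatorname{supp}(\beta_0)$ has at most $k$ elements, and that*
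$$
v^{\mathrm T}\nabla\ell(\beta_0+v)\ge\mu|v|_2^2-\lambda|v|_1/2-a \tag{S.5}
$$
*at $v=\Delta$, where $\mu>0$ and $a\ge0$. Then*
$$
\mu|\Delta|_2^2+\lambda|\Delta|_1\le 2a+4k\lambda^2/\mu.
$$
*If $\ell$ is convex, it suffices instead that (S.5) holds for all $|v|_1\le\rho$, for some $\rho>2a/\lambda+4k\lambda/\mu$.*

*Proof.* At $v=\Delta$, stationarity and the triangle inequality give
$$
v^{\mathrm T}\nabla\ell(\beta_0+v)\le\lambda(|v_S|_1-|v_{S^c}|_1)\le\lambda(2\sqrt k\,|v|_2-|v|_1). \tag{S.6}
$$
Combine this with (S.5) and $2\sqrt k\lambda|v|_2\le\mu|v|_2^2/2+2k\lambda^2/\mu$. If $\ell$ is convex, then $\Delta^{\mathrm T}\nabla\ell(\beta_0+t\Delta)$ is nondecreasing in $t$, so (S.6) holds at $v=t\Delta$ for all $t\in[0,1]$. If $|\Delta|_1>\rho$, the same argument at $t=\rho/|\Delta|_1$ contradicts the choice of $\rho$. $\square$

*First stage.* Let $\ell$ be the loss in (3.1) and $\rho=\log^{-1/2}(np)$. For $|v|_1\le\rho$, all $X_i^{\mathrm T}(\gamma_0+v)$ lie in a fixed bounded interval by (S.1), and $\dot\Lambda\ge c$ there. By (S.2) and (S.4),
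$$
v^{\mathrm T}\nabla\ell(\gamma_0+v)\ge c\,\mathbb E_n(X^{\mathrm T}v)^2-v^{\mathrm T}\mathbb E_n\chi_0\ge c|v|_2^2-C\nu|v|_1.
$$
Since $s_1\nu=o(\rho)$, Lemma 2 with $a=0$ bounds $|\Delta_\gamma|_1$ and $|\Delta_\gamma|_2$ as claimed, and (S.3) then bounds $\|X^{\mathrm T}\Delta_\gamma\|_{n,2}$. Moreover $\max_i|X_i^{\mathrm T}\Delta_\gamma|\lesssim s_1\nu/\rho\to0$. Therefore, uniformly in $i$,
$$
|\tilde\kappa_i-\kappa_{0,i}|\lesssim|X_i^{\mathrm T}\Delta_\gamma|=o_p(1). \tag{S.7}
$$

*Second stage.* For each observation, define $h(u)=\dot b(W^{\mathrm T}\theta_0+u)-\dot b(W^{\mathrm T}\theta_0)$ for $|u|\le r_0|W|_2$. Continue $h$ with slope one outside this interval, and put $g(u)=uh(u)$. By Assumption 6 the slopes of $h$ lie in $[c,C]$. So for all real $u,u'$,
$$
cu^2\le g(u)\le Cu^2,\qquad |g(u)-g(u')|\le C|u-u'|\,(2|u'|+|u-u'|). \tag{S.8}
$$

**Lemma 3.** *W.h.p., $\mathbb E_n\{\tilde\kappa\,g(W^{\mathrm T}v)\}\ge c|v|_2^2-C\nu|v|_1$ for all $|v|_1\le2R$.*

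*Proof.* Put $f_x=\kappa_0g(W^{\mathrm T}x)-\delta(W^{\mathrm T}x)^2$. By (2.1) and (S.8), we can fix constants $\delta,\mu>0$ with $\mathbb Ef_x\ge2\mu|x|_2^2$ for all $x$. The variables $f_x/|x|_2^2$ are uniformly sub-exponential, so Bernstein's inequality gives $\mathbb P(\mathbb E_nf_x<\mu|x|_2^2)\le2e^{-cn}$ for each $x$.

Let $m=\lceil2R/\nu\rceil$, and let $\mathcal G$ be the set of sums of $m$ vectors from $\{0,\pm\nu e_1,\ldots,\pm\nu e_{p_0}\}$. Then
$$
\log|\mathcal G|\le m\log(2p_0+1)\le Cns_2\nu=o(n).
$$
Hence w.h.p. $\mathbb E_nf_x\ge\mu|x|_2^2$ for all $x\in\mathcal G$. By (S.7), (S.8) and Young's inequality, w.h.p. we also have, at every observation and for all $v$ and $x$,
$$
\tilde\kappa\,g(W^{\mathrm T}v)\ge f_x-C\{W^{\mathrm T}(x-v)\}^2. \tag{S.9}
$$

Fix a sample with these properties and a vector $v$ with $|v|_1\le2R$. Let $x\in\mathcal G$ be the sum of $m$ independent vectors, each equal to $\nu\operatorname{sign}(v_j)e_j$ with probability $|v_j|/(m\nu)$ for $j=1,\ldots,p_0$, and to zero otherwise. Writing $\mathbb E^*$ for the expectation over $x$, we have
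$$
\mathbb E^*x=v,\qquad \mathbb E^*\{W^{\mathrm T}(x-v)\}^2\le\nu\sum_j|v_j|W_j^2.
$$
Apply $\mathbb E^*\mathbb E_n$ to (S.9). The claim follows from $\mathbb E^*|x|_2^2\ge|v|_2^2$ and (S.1). $\square$

Now let $\ell$ be the loss in (3.2). By (S.1), (S.2), (S.7) and Cauchy–Schwarz,
$$
|\mathbb E_n\tilde\kappa\varepsilon W|_\infty\lesssim\nu+\|X^{\mathrm T}\Delta_\gamma\|_{n,2}\lesssim\sqrt{s_1}\,\nu.
$$
So for $|v|_2\le r_0$ and $|v|_1\le2R$, Lemma 3 gives
$$
v^{\mathrm T}\nabla\ell(\theta_0+v)=\mathbb E_n\{\tilde\kappa\,g(W^{\mathrm T}v)\}-v^{\mathrm T}\mathbb E_n\tilde\kappa\varepsilon W\ge c|v|_2^2-\lambda_2|v|_1/2.
$$
Lemma 2 and (S.3) yield the bounds on $\Delta_\theta$.

The same bounds hold for a minimizer of (3.2) over the compact set $\{|\theta|_1\le R,\ |\theta-\theta_0|_2\le r_0\}$. Its second constraint is therefore inactive w.h.p., so it is a stationary point of (3.2). This proves existence. $\square$

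## S3. Proof of Theorem 2

Put $d=|X^{\mathrm T}\Delta_\gamma|+|W^{\mathrm T}\Delta_\theta|$. Theorem 1 and (S.3) give $\|d\|_{n,2}\lesssim\sqrt{s_1s_2}\,\nu$ and $\|d\|_{n,6}\lesssim s^{3/2}\nu$.

**Step 1: the Jacobians.** Uniformly over $(\theta,\gamma)$ on the segment from $(\theta_0,\gamma_0)$ to $(\tilde\theta,\tilde\gamma)$,
$$
\|\hat M_{\theta,\gamma}-M\|_\infty+\|\hat N_{\theta,\gamma}-N\|_\infty\lesssim\sqrt{s_1s_2}\,\nu,\qquad \|\Xi\hat{\mathcal I}_\gamma-I_p\|_\infty\lesssim\sqrt{s_1}\,\nu. \tag{S.10}
$$
Indeed, every entry of $\hat M_{\theta,\gamma}$, $\hat N_{\theta,\gamma}$ and $\Xi\hat{\mathcal I}_\gamma$ has the form $\mathbb E_n\omega U_jU_l$. At the true parameters, (S.2) applies. Along the segment, $\omega$ changes by at most $C(1+|\varepsilon|)d$, by (S.7), Assumption 6 and convention (b). By (S.1) and Hölder's inequality with exponents $2,6,6,6$, the entry changes by at most $C\|d\|_{n,2}$. For $\Xi\hat{\mathcal I}_\gamma$ we may replace $d$ by $|X^{\mathrm T}\Delta_\gamma|$.

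**Step 2: thresholding and CLIME.** We use $\min(|y|,t)\le|y|^qt^{1-q}$ for $0\le q<1$. By (S.10), w.h.p.
$$
\|\hat N-N\|_\infty\le q_0\lambda_3/2,\qquad s_5\|\hat M-M\|_\infty\le\lambda_4/2. \tag{S.11}
$$
A retained entry of $\hat N$ has error at most $q_0\lambda_3/2\le|N_{jl}|$. A discarded entry has error $|N_{jl}|\le2q_0\lambda_3$. Thus
$$
|\check N_{jl}-N_{jl}|\le\min(|N_{jl}|,2q_0\lambda_3),\qquad \|\check N-N\|_{\ell_\infty}\lesssim a_N,\qquad \|\check N\|_{\ell_\infty}\le2s_4. \tag{S.12}
$$

By (S.11), $B_j$ is feasible for CLIME, so $|\tilde B_j|_1\le|B_j|_1$. Hence $|M\tilde B_j-e_j|_\infty\le2\lambda_4$, and multiplication by $B$ gives $|\tilde B_j-B_j|_\infty\le2s_5\lambda_4$. Since $B$ is symmetric, this entrywise bound and the $\ell_1$ bound both pass to $\hat B_j$. For real numbers with $|x-y|\le t$,
$$
|x-y|\le|x|-|y|+2\min(|y|,t).
$$
Summing along a row gives
$$
\|\tilde B-B\|_{\ell_\infty}+\|\hat B-B\|_{\ell_\infty}\lesssim a_B,\qquad \|\hat B\|_{\ell_\infty}\le s_5. \tag{S.13}
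$$

**Step 3: the nodewise lasso.** All bounds in this step are uniform in $j$. Comparison with the feasible point $e_j$ gives $0\le\hat\tau_j^2\le\hat{\mathcal I}_{jj}\lesssim1$. Optimality gives $(\hat{\mathcal I}\hat\xi^j)_{-j}=-\lambda_{1,j}z$ for a subgradient $z$ of $|\hat\xi^j_{-j}|_1$. Substituting this into the definition of $\hat\tau_j^2$ gives $(\hat{\mathcal I}\hat\xi^j)_j=\hat\tau_j^2$. So, with $\hat\tau_j^2$ held fixed, $\hat\xi^j$ is an unconstrained minimizer of
$$
\ell(\xi)+\lambda_{1,j}|\xi_{-j}|_1,\qquad \ell(\xi)=\xi^{\mathrm T}\hat{\mathcal I}\xi/2-\hat\tau_j^2\xi_j.
$$

We apply Lemma 2 with $\beta_0=\hat\tau_j^2\Xi_j$, $\mathcal A=\{j\}$ and $k=s_3$. Put $F=(X^{\mathrm T}\Delta_\gamma)(X^{\mathrm T}\Xi_j)$. Hölder's inequality gives
$$
\|F\|_{n,2}^2\le\|X^{\mathrm T}\Delta_\gamma\|_{n,2}\,\|X^{\mathrm T}\Delta_\gamma\|_{n,6}\,\|X^{\mathrm T}\Xi_j\|_{n,6}^2\lesssim s^{3/2}\nu^2.
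$$
By (S.7), $\dot\Lambda(X_i^{\mathrm T}\tilde\gamma)\ge c$ for all $i$. For $|v|_1\le1$, (S.2), Young's inequality and (S.4) therefore give
$$
\begin{aligned}
v^{\mathrm T}\nabla\ell(\beta_0+v)&=v^{\mathrm T}\hat{\mathcal I}v+\hat\tau_j^2v^{\mathrm T}(\hat{\mathcal I}-\hat{\mathcal I}_{\gamma_0})\Xi_j+\hat\tau_j^2v^{\mathrm T}(\hat{\mathcal I}_{\gamma_0}-\mathcal I)\Xi_j\\
&\ge c\|X^{\mathrm T}v\|_{n,2}^2-C\|F\|_{n,2}\|X^{\mathrm T}v\|_{n,2}-C\nu|v|_1\\
&\ge c|v|_2^2-C\nu|v|_1-Cs^{3/2}\nu^2.
\end{aligned}
$$
Since $\nu=o(\lambda_{1,j})$, Lemma 2 with $\rho=1$ yields $|\hat\xi^j-\hat\tau_j^2\Xi_j|_1\lesssim s^{3/2}\sqrt L\,\nu\to0$. The $j$th coordinate of this difference is $1-\hat\tau_j^2\Xi_{jj}$, so $\hat\tau_j^2\ge c$. Dividing by $\hat\tau_j^2$ gives
$$
\|\hat\Xi-\Xi\|_{\ell_\infty}\lesssim s^{3/2}\sqrt L\,\nu. \tag{S.14}
$$

**Step 4: the expansion.** Let $\bar M,\bar N,\bar{\mathcal I}$ be the averages of $\hat M_{\theta,\gamma},\hat N_{\theta,\gamma},\hat{\mathcal I}_\gamma$ over the segment in Step 1. They satisfy (S.10), and
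$$
\mathbb E_n\tilde\chi=\mathbb E_n\chi_0-\bar{\mathcal I}\Delta_\gamma,\qquad \mathbb E_n\tilde\psi=\mathbb E_n\psi_0-\bar M\Delta_\theta-\bar N\Delta_\gamma.
$$
Put $G=\Xi\,\mathbb E_n\chi_0$ and $Q=\mathbb E_n\varphi=\mathbb E_n\psi_0-NG$. Substituting into (4.1) and using $BM=I_{p_0}$, we obtain $\hat\gamma-\gamma_0=G+r_1$ and
$$
\hat\theta-\theta_0-BQ=(\hat B-B)(Q-M\Delta_\theta)-\hat B(\check N-N)G+\hat Br_2, \tag{S.15}
$$
where
$$
r_1=(I_p-\Xi\bar{\mathcal I})\Delta_\gamma+(\hat\Xi-\Xi)\mathbb E_n\tilde\chi,\qquad r_2=(M-\bar M)\Delta_\theta+(\check N-\bar N)\Delta_\gamma-\check Nr_1.
$$

Optimality in (3.1) gives $|\mathbb E_n\tilde\chi|_\infty\le\lambda_1$. Also $\|\check N-\bar N\|_\infty\lesssim\lambda_3\le sL\nu$. Theorem 1, (S.10), (S.12) and (S.14) now give
$$
|r_1|_\infty\lesssim s^{3/2}\sqrt L\,\nu^2,\qquad |r_2|_\infty\lesssim s^{5/2}L\nu^2.
$$
Finally, $|G|_\infty+|Q|_\infty\lesssim\nu$ by (S.2), and $|M\Delta_\theta|_\infty\le C|\Delta_\theta|_2\lesssim s\nu$. By (S.12) and (S.13), the three terms on the right of (S.15) have maximum norms at most constant multiples of
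$$
sa_B\nu,\qquad s_5a_N\nu,\qquad s^{7/2}L\nu^2.
$$
These sum to $\nu\delta_n$. Multiplying by $\sqrt n$ proves Theorem 2. $\square$

## S4. Proof of Theorem 3

For a vector function $f$, put $\|f\|_*=\max_j\|f_j\|_{n,2}$, so that $\|Af\|_*\le\|A\|_{\ell_\infty}\|f\|_*$. By (S.1), $\|\tilde\chi\|_*+\|\Xi\chi_0\|_*\lesssim1$ and $\|\varphi\|_*\lesssim s$. Each coordinate of $\tilde\psi-\psi_0$ and of $\Xi(\tilde\chi-\chi_0)$ is bounded by $C(1+|\varepsilon|)\,d\,|U_j|$ for some $j$. So both vectors have norm at most $C\|d\|_{n,6}\lesssim s^{3/2}\nu$. Now
$$
\tilde\varphi-\varphi=(\tilde\psi-\psi_0)-(\check N-N)\Xi\chi_0-\check N\{(\hat\Xi-\Xi)\tilde\chi+\Xi(\tilde\chi-\chi_0)\}.
$$
By (S.12)–(S.14), $\|\tilde\varphi-\varphi\|_*\lesssim a_N+s^{5/2}\sqrt L\,\nu$, and hence $\|\hat B\tilde\varphi-B\varphi\|_*\lesssim\delta_n$. The triangle inequality gives, for every $w$,
$$
\big|(w^{\mathrm T}\hat Vw)^{1/2}-\|w^{\mathrm T}B\varphi\|_{n,2}\big|\lesssim|w|_1\delta_n.
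$$

Suppose that $w$ is nonrandom, $|w|_2\le C$, $w^{\mathrm T}Vw\ge c$ and $|w|_1\delta_n\to0$. By Section S1, $w^{\mathrm T}B\varphi$ has mean zero and bounded fourth moment. Chebyshev's inequality then gives $w^{\mathrm T}\hat Vw/w^{\mathrm T}Vw\to1$ in probability. By Lyapunov's central limit theorem,
$$
\sqrt n\,w^{\mathrm T}BQ\,(w^{\mathrm T}\hat Vw)^{-1/2}\to\mathcal N(0,1). \tag{S.16}
$$
Take $w=e_j$ and apply Theorem 2. $\square$

## S5. Proof of Theorem 4

We first show that CLIME puts little mass outside a small nonrandom set.

**Lemma 4.** *Under the conditions of Theorem 2, there are nonrandom sets $K_j$ with $|K_j|\le Ca_B/\lambda_4$, and random variables $\eta_j\ge0$ with $\mathbb E\eta_j\le Cs_5a_B/\sqrt L$, such that uniformly in $j$,*
$$
\sum_{l\notin K_j}|\tilde B_{jl}|\lesssim\eta_j+s^3(\nu a_B)^{1/2}+a_B^2.
$$

*Proof.* Write $\lambda=\lambda_4$, $k=a_B/\lambda$ and $H=\hat M-M$, and note that $s_5\nu k\le Ca_B$. Let $x=\tilde B_j$, and let $x^*$ be a nonrandom solution of the same program with $M$ in place of $\hat M$. Step 2 applies to both, so both have $\ell_1$ norm at most $s_5$ and lie within $Ca_B$ of $B_j$ in $\ell_1$.

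Put $y=\hat Mx-e_j$ and $y^*=Mx^*-e_j$. The optimality conditions of the linear program give a vector $u$ such that $z=\hat Mu$ is a subgradient of $|x|_1$ and $u^{\mathrm T}y=-\lambda|u|_1$. Choose nonrandom $u^*$ and $z^*=Mu^*$ likewise. By (S.11),
$$
\lambda|u|_1/2\le u^{\mathrm T}(HB_j-y)=z^{\mathrm T}(B_j-x)\lesssim a_B.
$$
So $|u|_1\lesssim k$, and $u=B(z-Hu)$ gives $|u|_\infty\lesssim s_5$. The same bounds hold for $u^*$. Since $\lambda_{\min}(B)\ge c$,
$$
c|z^*|_2^2\le z^{*\mathrm T}Bz^*=z^{*\mathrm T}u^*\le Ck,\qquad c|y^*|_2^2\le y^{*\mathrm T}By^*=y^{*\mathrm T}(x^*-B_j)\le C\lambda^2k.
$$
Thus $K=K_j=\{l:|z^*_l|>1/2\text{ or }|y^*_l|>\lambda/2\}$ has at most $Ck$ elements. It contains the support of $u^*$, on which $|y^*_l|=\lambda$. The subgradient property gives
$$
|x_{K^c}|_1/2\le(z-z^*)^{\mathrm T}(x-x^*)=u^{\mathrm T}(y-y^*-Hx^*)+u^{*\mathrm T}(y^*-y)+u^{*\mathrm T}Hx.
$$
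The first term on the right is at most $\sum_l|u_l|\{|y^*_l|+|(Hx^*)_l|-\lambda\}$, and the summands outside $K$ are nonpositive by (S.11). The second term is nonpositive. In the third, replacing $x$ by $x^*$ costs at most $Ck\lambda a_B=Ca_B^2$. Hence
$$
|x_{K^c}|_1\lesssim s_5|(Hx^*)_K|_1+a_B^2.
$$

Split $H=H_0+H_1$ with $H_0=\hat M_{\theta_0,\gamma_0}-M$, and set $\eta_j=s_5|(H_0x^*)_K|_1$. Each coordinate of $H_0x^*$ is centred with variance at most $Cs_5^2/n$. So $\mathbb E\eta_j\le Cs_5^2k/\sqrt n\le Cs_5a_B/\sqrt L$. For a suitable sign vector $\sigma$ supported on $K$, Step 1 and (S.3) give
$$
|(H_1x^*)_K|_1=\sigma^{\mathrm T}H_1x^*\lesssim\|d\|_{n,6}\|W^{\mathrm T}x^*\|_{n,6}\|W^{\mathrm T}\sigma\|_{n,2}\lesssim s^{5/2}\nu(k+\nu k^2)^{1/2}.
$$
Since $s_5\nu k\le Ca_B\to0$, the last bound multiplied by $s_5$ is at most $Cs^3(\nu a_B)^{1/2}$. $\square$

We now prove the theorem. The spectral norm of $V$ is bounded, so $|w|_1\ge c$, and (5.1) gives $|w|_1\delta_n\to0$. By (S.16), it suffices to show that (S.15) multiplied by $\sqrt n\,w^{\mathrm T}$ is $o_p(1)$. The symmetric matrix $\hat B-B$ has spectral norm at most $\|\hat B-B\|_{\ell_\infty}$. Therefore
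$$
\begin{aligned}
\sqrt n\,|w^{\mathrm T}(\hat B-B)M\Delta_\theta|&\lesssim\sqrt L\,sa_B\to0,\\
\sqrt n\,|w^{\mathrm T}(\hat B-B)(\check N-N)G|&\lesssim(|w|_1a_B)(\sqrt L\,a_N)\to0,\\
\sqrt n\,|w^{\mathrm T}\hat Br_2|&\lesssim|w|_1s^{7/2}L^{3/2}\nu\to0.
\end{aligned}
$$

Two terms remain. The coordinates of $\sqrt n\,G$ and $\sqrt n\,Q$ have bounded second moments. So for any nonrandom vector $a$, Markov's inequality gives
$$
\sqrt n\sum_l|a_l|(|G_l|+|Q_l|)=O_p(|a|_1). \tag{S.17}
$$
The entrywise bound in (S.12) is nonrandom. Hence $\sqrt n\,w^{\mathrm T}B(\check N-N)G=O_p(|w|_1s_5a_N)=o_p(1)$.

For the last term, put $t=2s_5\lambda_4$. Step 2 gives
$$
|\hat B_{jl}-B_{jl}|\le\{t\,\mathbb I(l\in K_j)+\min(|B_{jl}|,t)\}+|\tilde B_{jl}|\,\mathbb I(l\notin K_j).
$$
The part in braces is nonrandom and has row sums at most $Cs_5a_B$, so (S.17) applies to it. For the other part, use Lemma 4 and $\sqrt n\,|Q|_\infty\lesssim\sqrt L$. Together these give
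$$
\sqrt n\,w^{\mathrm T}(\hat B-B)Q=O_p\big[|w|_1\{s_5a_B+s^3(L\nu a_B)^{1/2}+\sqrt L\,a_B^2\}\big].
$$
This is $o_p(1)$ by (5.1) and $\sqrt L\,a_B\to0$. $\square$
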